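# On Deterministic Codes for Noisy AVCs with Quadratic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Gaussian arbitrarily varying channel (AVC) with transmit power $P$, jamming power $\Lambda<P$ and noise variance $\sigma^2>0$, for *deterministic* codes under the *maximum* probability of error. The jammer then effectively knows the codeword. The model goes back to Blachman (1962), and as far as we know only bounds on its capacity were available.

We find the capacity in closed form when the noise exceeds an explicit threshold, which is finite for every $P>2\Lambda$. In particular, for $P\ge4\Lambda$ and $\sigma^2\ge3\Lambda$,
$$
C=\begin{cases}\frac12\log\frac{P}{\Lambda+\sigma^2}&\text{if }(\Lambda+\sigma^2)^2\le\Lambda P,\\[3pt] \frac12\log\Big(1+\frac{(\sqrt P-\sqrt\Lambda)^2}{\sigma^2}\Big)&\text{otherwise.}\end{cases}
$$
For $\sigma^2\le1.29\Lambda$ the noise costs nothing: the capacity equals the exponent of optimal spherical codes, whose value is unknown. Intermediate noise levels remain open for unique decoding. With a large enough constant list size, the closed form holds for every $\sigma>0$.

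We then consider $K$ transmitters of power $P$ each that share a message but randomize independently. We find their capacity for $\sigma^2\ge3\Lambda$ and $\max\{K,K^2/4\}P>\Lambda$. For $K\ge2$, the jammer's knowledge of the message strictly lowers it, despite unlimited private randomness.

## I. Introduction

Alice sends Bob a report on Harry's troops over $n$ uses of a channel with Gaussian noise of variance $\sigma^2$. She has energy $nP$, and Harry jams with energy $n\Lambda<nP$. He knows both the report and the code. Haddadpour, Jafari Siavoshani, Bakshi and Jaggi [1] showed that this knowledge is useless if Alice can toss private coins: she still achieves $\frac12\log(1+P/(\Lambda+\sigma^2))$.

Now take away her coins, so that Harry can compute her waveform before she sends it. What rate is left? Among the four models compared in [1], this is the only one whose capacity is not given.

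Harry has two evident attacks. He can move two nearby codewords to their midpoint, which forces the code to be a sphere packing. He can also cancel a fraction of the codeword and spend the rest of his energy on noise, which we call the scaling attack. Since the first attack ties the problem to sphere packing, an exact answer might seem out of reach.

We show that, outside one interval of noise levels, the better of these two attacks is optimal. When the noise is strong, the scaling attack gives the capacity, and the sphere packing problem drops out. When the noise is weak, the midpoint attack gives the capacity. Inside the interval we prove only that the two attacks determine the capacity to within a quarter of a bit.

The deterministic problem matters even when coins are available. Suppose several aircraft observe the same troops. They can add their signals coherently, but only the part that is a function of the report adds coherently, and Harry knows that part. For equal powers, strong noise and the power condition in the abstract, we show that it is optimal either to beamform with all of the power or to randomize with all of it.

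### A. Relationship with prior work

Table I places the result among the known capacities.

| Code | Error criterion | Capacity for $P>\Lambda$ |
|---|---|---|
| Shared randomness [3] | maximum | $\frac12\log(1+\frac P{\Lambda+\sigma^2})$ |
| Deterministic [4] | average | $\frac12\log(1+\frac P{\Lambda+\sigma^2})$ |
| Private randomness [1] | maximum | $\frac12\log(1+\frac P{\Lambda+\sigma^2})$ |
| Deterministic [2] | maximum | bounds |
| Deterministic (this work) | maximum | closed form for strong noise; packing exponent for weak noise |

*Table I. Quadratically constrained AVCs with Gaussian noise.*

The closest earlier results and ideas are the following.

- *Finite alphabets.* Ahlswede [5] and Csiszár and Körner [6] found the maximum-error capacity of classes of finite AVCs without cost constraints. The rate in [6] is the minimum of a mutual information and a Gilbert–Varshamov term. Our bound (4) has the same form. Our weak-noise results are of a different kind, since they start from an optimal packing of unknown structure.
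- *The scaling attack.* This attack is standard in correlated jamming [7], [8]. It also appears in work on AVCs with shared randomness [9] and with myopic or causal jammers [10], [11]. We show that deterministic codes can meet the resulting bound.
- *Multiple packings.* The zero-rate threshold for list size $L$ is due to Blachman and Few [12]. The expurgated rate $g_L$ below appears in work of Zhang and Vatedka [13]. Both concern $\sigma=0$.
- *Lists and random noise.* Pernice, Sprumont and Wootters [14] derived reliability on the $q$-ary symmetric channel from list decodability, using sharp thresholds. Lemma 1 is a Gaussian statement in the same spirit. It holds uniformly over an adversarial shift and has a different proof.
- *Rows and nets.* In Lemma 5, we take from [1] the idea of giving each message a row of codewords and applying a union bound over a net of jamming vectors.

## II. Notation and Problem Statement

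### A. Notation

Logarithms are natural and balls are closed. We write $\angle(x,y)$ for the angle between two vectors, and set
$$N=\Lambda+\sigma^2,\qquad \delta=\Lambda/P.$$
Throughout, $\Lambda,\sigma>0$. For a single transmitter we assume $P>\Lambda$, since otherwise the capacity is zero. "With high probability" means with probability $1-o(1)$ as $n\to\infty$, uniformly over the message and the jamming vector.

A *$\theta$-cone* is a set $\{x:\angle(x,y)\le\theta\}$. A family of vectors is *$\theta$-sparse* if every $\theta$-cone contains at most $n^c$ of them, where $c$ does not depend on $n$.

### B. Problem statement

The channel is
$$Y=x+s+V,\qquad \|x\|^2\le nP,\quad\|s\|^2\le n\Lambda,\quad V\sim\mathcal N(0,\sigma^2I_n).$$
A deterministic code with list size $L$ has codewords $x_1,\dots,x_M$ and a decoder $\phi$ that outputs at most $L$ messages. Its maximum probability of error is
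$$e_{\max}=\max_i\ \sup_{\|s\|^2\le n\Lambda}\mathbb P[\,i\notin\phi(x_i+s+V)\,].$$

**Definition 1.** The capacity $C_L$ is the supremum of the rates $R$ for which there are codes with $M\ge e^{nR}$ and $e_{\max}\to0$ along an increasing sequence of block lengths. We write $C=C_1$.

Three rates describe the answer.

*The scaling rate.* Consider $(1-\alpha)^2P/(N-\alpha^2P)$ for $|\alpha|\le\sqrt\delta$. Its derivative has the sign of $\alpha P-N$, so its minimum is
$$
\gamma(P)=\frac{(1-\alpha_*)^2P}{N-\alpha_*^2P},\qquad \alpha_*=\min\{N/P,\sqrt\delta\}.\tag{1}
$$
Put $\nu=1/(1+\gamma(P))$ and
$$
R_{\rm sc}(P)=-\tfrac12\log\nu=\begin{cases}\frac12\log\frac PN&\text{if }N^2\le\Lambda P,\\[3pt]\frac12\log\Big(1+\frac{(\sqrt P-\sqrt\Lambda)^2}{\sigma^2}\Big)&\text{otherwise.}\end{cases}\tag{2}
$$
The quantity $\nu$ equals $N/P$ for small $\sigma$, increases with $\sigma$, and tends to $1$. Moreover $\delta<\nu\le N/P$, the second inequality being equivalent to $(N-\alpha_*P)^2\ge0$.

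*The packing exponent.* An *$(L,\Lambda)$-packing* is a finite family of points of which no ball of radius $\sqrt{n\Lambda}$ contains more than $L$. Let $A_L(n,\delta)$ be the largest size of one inside a ball of radius $\sqrt{n\Lambda/\delta}$, and put
$$f_L(\delta)=\limsup_{n\to\infty}\tfrac1n\log A_L(n,\delta).$$
This is the capacity of the noiseless channel. Definition 1 allows subsequences only to match this $\limsup$. The codes for Theorems 1 and 3 exist for all large $n$.

*The expurgated rate.* For $\delta<L/(L+1)$ put
$$g_L(\delta)=\frac12\log\frac{L}{(L+1)\delta}-\frac1{2L}\log\big((L+1)(1-\delta)\big),$$
and put $g_L(\delta)=0$ otherwise. For $\delta<1/2$, the rate $g_1(\delta)=-\frac12\log(4\delta(1-\delta))$ is the Gilbert–Varshamov rate for spherical codes.

**Definition 2.** In the $K$-transmitter model, $Y=X_1+\dots+X_K+s+V$ and $\|X_k\|^2\le nP$. Each $X_k$ is a function of the common message and of unlimited private randomness, independent across transmitters. The jammer knows the code and the message. The capacity $C^{(K)}$ is defined as above with $L=1$, with the error averaged over $V$ and the private randomness.

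## III. Main Results

**Theorem 1 (strong noise).** Let $P>\Lambda$. If $R_{\rm sc}(P)\le g_L(\delta)$, then
$$C_L=R_{\rm sc}(P).$$
For $L=1$ the condition reads $\delta<1/2$ and $\nu\ge4\delta(1-\delta)$. It holds for every $P>2\Lambda$ once $\sigma$ is large enough. It also holds whenever $P\ge4\Lambda$ and $\sigma^2\ge3\Lambda$.

**Theorem 2 (weak noise).** Let $P>\Lambda$. Then
$$C_L=f_L(\delta)$$
in each of the following cases:

1. $\nu\le(1+1/L)\delta$, which holds in particular when $\sigma^2\le\Lambda/L$;
2. $L=1$ and $\sigma^2\le1.29\,\Lambda$.

**Remark 1.** For $L=1$ and $P\ge4\Lambda$, only noise levels in $1.29\Lambda<\sigma^2<3\Lambda$ can escape both theorems. We do not settle this range. Its two ends correspond to the classical bounds for sphere packing.

- If $C=R_{\rm sc}(P)$ held at any point outside the condition of Theorem 1, some spherical codes would beat the Gilbert–Varshamov bound exponentially.
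- If $C=f_1(\delta)$ held at $\sigma^2=\tau\Lambda$ for all large $P$, the converse (7) would bound the density of sphere packings in $\mathbb R^n$ by $(1+\tau)^{-n/2+o(n)}$. Already $\tau=1.3$ would give a stronger bound than the $2^{-0.599n}$ of Kabatiansky and Levenshtein [15].

Lemma 4 is stated so that any sharper bound on spherical codes can be inserted.

**Corollary 1 (all noise levels).** For $P>\Lambda$, $\sigma>0$ and every $L$,
$$0\le\min\{R_{\rm sc}(P),f_L(\delta)\}-C_L\le\frac{\log(L+1)}{4L}.$$
If $f_L(\delta)=g_L(\delta)$, the difference is zero for every $\sigma$.

**Corollary 2 (constant lists).** Let $P>\Lambda$ and $\sigma>0$. Then $C_L=R_{\rm sc}(P)$ whenever
$$(1+1/L)(L+1)^{1/L}\le\nu/\delta,$$
and hence for all large $L$. Conversely, $C_L=R_{\rm sc}(P)$ requires $L\ge\Lambda/\sigma^2$.

Thus any amount of noise makes the limiting list capacity attainable with a fixed list size. Without noise, no fixed list size attains it. As $\sigma\to0$ with $P,\Lambda$ fixed, the least sufficient list size lies between $\Lambda/\sigma^2$ and $(1+o(1))(\Lambda/\sigma^2)\log(\Lambda/\sigma^2)$.

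**Theorem 3 (several transmitters).** If $K^2P>\Lambda$, then
$$
C^{(K)}\le\max\Big\{R_{\rm sc}(K^2P),\ \tfrac12\log\Big(1+\frac{KP}{N}\Big)\Big\}.\tag{3}
$$
Equality holds if $\sigma^2\ge3\Lambda$ and $\max\{K,K^2/4\}P>\Lambda$.

**Remark 2.** Under average error, the transmitters can beamform a deterministic code, and the capacity is $\frac12\log(1+K^2P/N)$ by [4]. For $K\ge2$ this is strictly larger than (3). So the equivalence of the two error criteria found in [1] fails for two transmitters.

For example, take $K=2$, $P=\Lambda$ and $\sigma^2=3\Lambda$. The capacity falls from $\frac12\log2$ to $\frac12\log\frac32$, and the entire beamforming gain is lost.

## IV. Proof of Main Results

For a single transmitter, Bob outputs the $L$ codewords nearest to $Y$. Harry chooses the point $y_0=x_i+s$, and the packing property limits the number of codewords near $y_0$. We must show that the noise does not bring any other codeword into competition.

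We use the following properties of $f_L$, proved in the Appendix.

- **(F1)** The exponent is unchanged if the points must lie on the bounding sphere.
- **(F2)** $f_L(\delta/u)\le f_L(\delta)\le f_L(\delta/u)-\frac12\log u$ for $0<u\le1$. In particular, $f_L$ is continuous.
- **(F3)** $f_L(\delta)=0$ for $\delta\ge\frac L{L+1}$, and $f_L(\delta)\le\frac12\log\frac L{(L+1)\delta}$ for smaller $\delta$.

### A. Achievability

The first lemma says that, in a sparse code, no codeword close to the output is correlated with the noise.

**Lemma 1 (decorrelation).** Fix $0<\theta'<\theta<\pi/2$ and $v,\eta>0$. Let $\mathcal U$ be a $\theta$-sparse family of unit vectors, and let $G\sim\mathcal N(0,vI_n)$. Then
$$\mathbb P\big[\exists u\in\mathcal U:\ \angle(u,y_0+G)\le\theta',\ |\langle u,G\rangle|\ge\eta\sqrt n\,\big]\to0.$$
The convergence is uniform over $y_0\in\mathbb R^n$ and over families with the same sparsity constant $c$.

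*Proof.* See the Appendix. ∎

**Lemma 2 (sparse packings are reliable).** Fix $\Lambda'>\Lambda$ and $\theta\in(0,\pi/2)$ with $\sin^2\theta>\nu$. Suppose the codewords have norm $\sqrt{nP}$ and form a $\theta$-sparse $(L,\Lambda')$-packing. Then $e_{\max}\to0$.

*Proof.* Fix $i$ and $s$, and write $s=-\alpha x_i+w$ with $w\perp x_i$. Then $|\alpha|\le\sqrt\delta<1$ and $\|w\|^2\le n(\Lambda-\alpha^2P)$.

With high probability, each of $|\langle x_i,V\rangle|$, $|\langle w,V\rangle|$ and $|\,\|V\|^2-n\sigma^2|$ is at most $n^{3/4}$. The component of $Y$ along $x_i$ is then $(1-\alpha)\sqrt{nP}+o(\sqrt n)>0$. The orthogonal component has squared norm at most $n(N-\alpha^2P)+o(n)$. By (1),
$$\cot^2\angle(x_i,Y)\ge\gamma(P)-o(1).$$
Hence $\angle(x_i,Y)\le\theta'$ with high probability, for any fixed $\theta'\in(0,\theta)$ with $\sin^2\theta'>\nu$.

Let $x_j$ be at least as near to $Y$ as $x_i$ is. The two have equal norms, so $\angle(x_j,Y)\le\theta'$. By Lemma 1, with high probability every such $x_j$, including $x_i$, satisfies $|\langle x_j,V\rangle|\le n(\Lambda'-\Lambda)/4$.

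Expanding $\|y_0+V-x_j\|^2\le\|y_0+V-x_i\|^2$ now gives
$$\|y_0-x_j\|^2\le\|s\|^2+2\langle V,x_j-x_i\rangle\le n\Lambda'.$$
By the packing property there are at most $L$ such codewords, counting $x_i$. So Bob's list contains $i$. ∎

**Lemma 3 (existence of sparse packings).** For all $P>\Lambda$,
$$C_L\ge\min\{R_{\rm sc}(P),g_L(\delta)\},\tag{4}$$
$$C_L\ge f_L(\delta)-f_L(\delta/\nu).\tag{5}$$

*Proof of (4).* Let $0<R<\min\{R_{\rm sc}(P),g_L(\delta)\}$. Choose $\delta'=\Lambda'/P$ in $(\delta,\frac L{L+1})$ with $R<g_L(\delta')$. Choose acute angles with $\nu<\sin^2\theta<\sin^2\theta_1<e^{-2R}$.

Draw $2\lceil e^{nR}\rceil$ independent uniform points on the sphere of radius $\sqrt{nP}$. By Fact 1 in the Appendix, a fixed $\theta_1$-cone contains at most one of them in expectation. By Lemma 7, they are $\theta$-sparse with high probability.

Suppose $L+1$ of the points lie in a ball of radius $\sqrt{n\Lambda'}$. Their mean squared distance from their centroid is then at most $n\Lambda'$, so the centroid has squared norm at least $nP(1-\delta')$. The Gram matrix $\Gamma$ of the normalized points therefore has an eigenvalue $\lambda\ge(L+1)(1-\delta')>1$. Since $\operatorname{tr}\Gamma=L+1$,
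$$\det\Gamma\le\lambda\Big(\frac{L+1-\lambda}{L}\Big)^L\le e^{-2Lg_L(\delta')}.$$
The last step holds because the middle expression decreases on $[1,L+1]$.

For $L+1$ independent uniform unit vectors, the off-diagonal entries of $\Gamma$ have density proportional to $(\det\Gamma)^{(n-L-2)/2}$. This is the law of the correlation matrix of a standard Wishart matrix, and its normalizing constant is polynomial in $n$. So a given $(L+1)$-tuple lies in such a ball with probability at most $e^{-nLg_L(\delta')+o(n)}$.

The expected number of these tuples is $o(e^{nR})$. Deleting one point from each leaves, with high probability, a $\theta$-sparse $(L,\Lambda')$-packing of size at least $e^{nR}$. Lemma 2 applies.

*Proof of (5).* Let $0<R<f_L(\delta)-f_L(\delta/\nu)$. By continuity, choose $\delta'=\Lambda'/P>\delta$, $\varepsilon>0$ and acute angles with $\nu<\sin^2\theta<\sin^2\theta_1=u$, such that
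$$R<f_L(\delta')-f_L(\delta'/u)-2\varepsilon.$$
By (F1), for infinitely many $n$ the sphere of radius $\sqrt{nP}$ carries an $(L,\Lambda')$-packing with at least $e^{n(f_L(\delta')-\varepsilon)}$ points.

The part of this sphere inside a $\theta_1$-cone lies in a ball of radius $\sqrt{nPu}$. For large $n$ it therefore holds at most $B=e^{n(f_L(\delta'/u)+\varepsilon)}$ points of the packing.

Keep each point independently with probability $1/B$. With high probability at least $e^{nR}$ points remain, and by Lemma 7 they are $\theta$-sparse. Lemma 2 applies. ∎

The next lemma covers noise levels at which we cannot guarantee sparsity. Put
$$\kappa(r)=r\,e^{-2f_L(1/r)}.$$
By (F2), $\kappa$ is continuous and nondecreasing.

**Lemma 4 (arbitrary packings).** Let $\tau=\sigma^2/\Lambda$, and suppose that
$$q(r):=r-\frac{(r-1)^2}{4\tau}<\kappa(r)\quad\text{for all }r>1.\tag{6}$$
Then for each fixed $\Lambda'>\Lambda$, every sequence of $(L,\Lambda')$-packings has $e_{\max}\to0$. Consequently $C_L\ge f_L(\delta)$. Condition (6) holds for $L=1$ and $\tau\le1.29$.

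*Proof.* Fix $i$ and $s$. Let $r_0=\Lambda'/\Lambda$ and $0<\eta<\min\{1,r_0-1\}$. With high probability,
$$\|Y-x_i\|^2\le\|V\|^2+n\Lambda(1+\eta),\qquad\|V\|^2\le n\sigma^2(1+\eta).$$
Suppose these hold, and suppose $x_j$ is at least as near to $Y$ as $x_i$ is. Write $z=x_j-y_0$ and $\|z\|^2=n\Lambda r$.

At most $L$ codewords, including $x_i$, have $r\le r_0$. It suffices to exclude the others. For them, expanding $\|V-z\|^2\le\|V\|^2+n\Lambda(1+\eta)$ gives
$$\cos\angle(V,z)\ge b_\eta(r):=\frac{r-1-\eta}{2\sqrt{r\tau(1+\eta)}}.$$
The function $b_\eta$ is positive and increasing for $r\ge r_0$. It exceeds $1$ beyond some $r_1>r_0$ that does not depend on $\eta$.

Cover $[r_0,r_1]$ by finitely many intervals $[r,r+\eta]$ with $r\in[r_0,r_1]$. At most $A_L(n,1/(r+\eta))$ codewords belong to one interval. By Fact 1, their total contribution to the error probability is at most
$$e^{o(n)}\Big[e^{2f_L(1/(r+\eta))}\big(1-b_\eta(r)^2\big)_+\Big]^{(n-1)/2}.$$
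At $\eta=0$ the bracket equals $q(r)_+/\kappa(r)<1$. By continuity and compactness it stays below $1$ on $[r_0,r_1]$ for small $\eta$. Hence $e_{\max}\to0$. Letting $\Lambda'\downarrow\Lambda$ gives $C_L\ge f_L(\delta)$.

Now let $L=1$. Since $q$ increases with $\tau$, we may take $\tau=1.29$. For $1<r\le2$, property (F3) gives $\kappa(r)=r>q(r)$.

The function $q$ increases up to $r=3.58$, where it attains its maximum $2.29$. Evaluating the Kabatiansky–Levenshtein bound (Fact 3) at left endpoints, and using that $\kappa$ is nondecreasing, gives the following bounds.

| Range of $r$ | $[2,2.35]$ | $[2.35,2.8]$ | $[2.8,3.2]$ | $[3.2,3.45]$ | $[3.45,\infty)$ |
|---|---|---|---|---|---|
| $q(r)\le$ | 1.997 | 2.173 | 2.263 | 2.287 | 2.290 |
| $\kappa(r)\ge$ | 2 | 2.191 | 2.268 | 2.289 | 2.293 |

This proves (6). ∎

**Lemma 5 (independent randomization).** If $KP>\Lambda$, then $C^{(K)}\ge\frac12\log(1+KP/N)$.

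*Proof.* Take $P'<P$ with $P_s:=KP'>\Lambda$, and let $0<R<\frac12\log(1+P_s/N)$. Choose acute angles with
$$\frac N{N+P_s}<\sin^2\theta'<\sin^2\theta<\sin^2\theta_1<e^{-2R}.$$

Let $J=n^2$. For each of $2\lceil e^{nR}\rceil$ messages $i$, draw independent vectors $x_k(i,t)\sim\mathcal N(0,P'I_n)$ for $k\le K$ and $t\le J$. Transmitter $k$ sends $x_k(i,t_k)$ for a private uniform index $t_k$. The $J^K$ possible sums form *row* $i$. Bob outputs the row of the sum that makes the smallest angle with $Y$.

Fix a row $i$. By Fact 1 and Lemma 7, with high probability each $\theta$-cone meets at most $n^2$ of the other rows. Their sums are then $\theta$-sparse. Condition on such a realization of the other rows. Let $e(x,s)$ be the probability over $V$ that one of their sums makes an angle with $x+s+V$ no larger than $x$ does.

Let $X\sim\mathcal N(0,P_sI_n)$ and $Y=s+X+V$, and fix a small $\eta>0$. With high probability,
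$$\langle X/\|X\|,Y\rangle\ge\sqrt n(\sqrt{P_s}-\eta),\qquad\|Y\|^2\le n(P_s+N+\eta),$$
and so $\angle(X,Y)\le\theta'$.

Apply Lemma 1 with $y_0=s$ and $G=X+V$. With high probability, every normalized sum $u$ from another row with $\angle(u,Y)\le\theta'$ satisfies
$$\langle u,Y\rangle\le\sqrt n(\sqrt\Lambda+\eta).$$
Since $P_s>\Lambda$, no such $u$ competes with $X$ when $\eta$ is small. Thus $\sup_s\mathbb E\,e(X,s)\to0$.

For fixed $s$, the error of row $i$ is at most the average of $e(x,s)$ over its $J^K$ sums. Changing one of the $KJ$ vectors changes this average by at most $1/J$. By McDiarmid's inequality, the average exceeds its mean by $n^{-1/4}$ with probability at most $\exp(-2n^{3/2}/K)$.

The jamming ball has a $1/n$-net of size $e^{O(n\log n)}$, so a union bound covers every net point. The total variation distance between shifted Gaussians gives $|e(x,s)-e(x,s')|\le\|s-s'\|/\sigma$, which extends the bound to every $s$.

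With high probability, all $KJ$ vectors of the row also meet the power constraint. Hence, for some realization, at least half of the rows meet the power constraint and have error $o(1)$ for all $s$. Discarding the other rows does not increase these errors. Finally let $P'\uparrow P$. ∎

### B. Converse

Suppose that $L+1$ codewords of a deterministic code lie in a ball of radius $\sqrt{n\Lambda}$. Harry can move each of them to the centre. The output law is then the same for all $L+1$ messages, so one of them is missed with probability at least $1/(L+1)$. Hence $C_L\le f_L(\delta)$.

We analyze the scaling attack in a form that covers both models.

**Lemma 6 (scaling attack).** Let $P_c>\Lambda$ and $Q\ge0$. Suppose that, given message $i$, the total channel input $X$ has mean $\mu_i$, and that for some $t_i\in[0,1]$,
$$\|\mu_i\|^2=nt_iP_c,\qquad\mathbb E\|X-\mu_i\|^2\le n(1-t_i)Q.$$
If such codes have rate $R$, a fixed list size and $e_{\max}\to0$, then
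$$R\le\tfrac12\log\big(1+\max\{\gamma(P_c),Q/N\}\big).$$

*Proof.* Let $\eta=1/m$ for an integer $m\ge2$. For some $t\in\{\eta,2\eta,\dots,1\}$, at least a fraction $\eta$ of the messages have $t_i\in[t-\eta,t]$. Draw the message uniformly from these.

Let $\alpha_*$ be as in (1) for power $P_c$. Harry sends
$$S=-\alpha_*\mu_i+W,\qquad W\sim\mathcal N\big(0,(1-\eta)(\Lambda-\alpha_*^2tP_c)I_n\big).$$
This vector meets his constraint with high probability. Given the message, it is independent of $V$ and of the encoders' randomness. So the decoder still succeeds with high probability.

The output is $(X-\alpha_*\mu_i)+(W+V)$. This is a Gaussian channel whose mean input power is at most
$$t\,\gamma(P_c)(N-\alpha_*^2P_c)+(1-t+\eta)Q.$$
Its noise variance is at least
$$(1-\eta)\big[t(N-\alpha_*^2P_c)+(1-t)N\big],$$
and the bracket is at least $\sigma^2$. The signal-to-noise ratio is therefore at most
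$$\frac{\max\{\gamma(P_c),Q/N\}+\eta Q/\sigma^2}{1-\eta}.$$
Apply Fano's inequality for lists, and let $n\to\infty$ and then $\eta\to0$. ∎

A deterministic code satisfies the hypothesis with $P_c=P$ and $Q=0$. Together with the packing bound, this gives
$$C_L\le\min\{R_{\rm sc}(P),f_L(\delta)\}.\tag{7}$$

For $K$ transmitters, let $\mu_{ik}$ be the mean of $X_k$ given message $i$. Independence and the Cauchy–Schwarz inequality give
$$\mathbb E\|X-\mu_i\|^2\le nKP-\sum_k\|\mu_{ik}\|^2\le nKP-\|\mu_i\|^2/K.$$
So Lemma 6 applies with $P_c=K^2P$ and $Q=KP$, which proves (3).

### C. Completing the proofs

*Theorem 1.* The formula follows from (4) and (7). Since $\nu\to1$ as $\sigma\to\infty$, the condition for $L=1$ holds for large $\sigma$ whenever $\delta<1/2$.

For the last assertion, monotonicity of $\nu$ lets us take $\sigma^2=3\Lambda$. If $P\ge16\Lambda$, then $\nu=4\delta\ge4\delta(1-\delta)$. Otherwise $z=\sqrt{P/\Lambda}$ lies in $[2,4]$, and $\nu=3/(3+(z-1)^2)$. The condition becomes
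$$(z-2)\big(z^2(6-z)-8\big)\ge0,$$
which holds on $[2,4]$. ∎

*Theorem 2.* In the first case $f_L(\delta/\nu)=0$ by (F3), so (5) meets (7). The inequality $\nu\le N/P$ shows that $\sigma^2\le\Lambda/L$ is sufficient. The second case follows from Lemma 4 and (7). ∎

*Corollary 1.* The difference is nonnegative by (7). By (4) it is zero when $f_L(\delta)=g_L(\delta)$.

By Theorems 1 and 2, we may assume $R_{\rm sc}(P)>g_L(\delta)$ and $\nu>(1+1/L)\delta$. By (4), the difference is at most $R_{\rm sc}(P)-g_L(\delta)$. By (5) and (F3), it is also at most $\frac12\log\frac{\nu L}{(L+1)\delta}$. These two bounds sum to $\frac1{2L}\log((L+1)(1-\delta))$, so the smaller is at most $\frac1{4L}\log(L+1)$. ∎

*Corollary 2.* The stated condition implies $\delta<L/(L+1)$ and $g_L(\delta)\ge-\frac12\log\nu$, so Theorem 1 applies. The condition holds for large $L$ because $\nu>\delta$.

Conversely, if $C_L=R_{\rm sc}(P)$, then (7) and (F3) give $1+1/L\le\nu/\delta\le1+\sigma^2/\Lambda$. ∎

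*Theorem 3.* It remains to prove equality. Put $P_c=K^2P$.

If $P_c\ge4\Lambda$, the first rate in (3) is achievable: each transmitter sends $x_i/K$, where $x_i$ comes from the code of Theorem 1 at power $P_c$. If $KP>\Lambda$, the second rate is achievable by Lemma 5. At least one of these conditions holds. We check that when only one holds, it gives the larger rate.

If $KP>\Lambda$ and $P_c<4\Lambda$, then $K\le3$. Using $\sigma^2\ge3N/4$,
$$\gamma(P_c)\le\frac{(\sqrt{P_c}-\sqrt\Lambda)^2}{\sigma^2}\le\frac{P_c}{4\sigma^2}\le\frac{P_c}{3N}\le\frac{KP}N.$$

If $KP\le\Lambda$ and $P_c\ge4\Lambda$, then $K\ge4$ and $\alpha_*\le1/2$. Hence
$$\gamma(P_c)\ge\frac{P_c}{4N}\ge\frac{KP}N.$$
In both cases the larger rate in (3) is achievable. ∎

## Appendix

**Fact 1** ([4, Lemma 2]). Let $U$ be uniform on the unit sphere of $\mathbb R^n$, let $u$ be a unit vector, and let $1/\sqrt{2\pi n}<b<1$. Then
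$$\mathbb P[\,|\langle U,u\rangle|\ge b\,]\le2(1-b^2)^{(n-1)/2}.$$

**Fact 2** (Rogers [16]). For fixed $0<u<1$, the unit ball of $\mathbb R^n$ can be covered by $u^{-n/2}e^{o(n)}$ balls of radius $\sqrt u$.

**Fact 3** (Kabatiansky and Levenshtein [15]). Spherical codes with minimum angle $\vartheta\in(0,\pi/2)$ have asymptotic rate at most
$$(1+h)\log(1+h)-h\log h,\qquad h=\frac{1-\sin\vartheta}{2\sin\vartheta}.$$
By (F1), this bounds $f_1(1/r)$ for $r>2$, with $h=\frac{r}{4\sqrt{r-1}}-\frac12$.

**Lemma 7.** Fix $0<\theta<\theta_1<\pi/2$. Let $\mathcal G_1,\dots,\mathcal G_M$ be independent random finite sets of nonzero vectors. Suppose that each fixed $\theta_1$-cone meets at most one of the sets in expectation. Then, with high probability, every $\theta$-cone meets at most $n^2$ of them.

*Proof.* Take a net of $e^{O(n)}$ directions with angular radius $\theta_1-\theta$. Every $\theta$-cone lies in the $\theta_1$-cone around some net direction.

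The number $Z$ of sets meeting a given $\theta_1$-cone is a sum of independent indicators with $\mathbb EZ\le1$. Hence $\mathbb Ee^Z\le e^{e-1}$ and $\mathbb P[Z>n^2]\le e^{e-1-n^2}$. A union bound over the net finishes the proof. ∎

*Proof of Lemma 1.* Put $\beta=\frac14\sin(\theta-\theta')$. Let $G'$ be an independent copy of $G$, and set
$$G_0=G\cos\beta+G'\sin\beta,\qquad G_1=G\sin\beta-G'\cos\beta.$$
Then $G_0$ and $G_1$ are independent, each with law $\mathcal N(0,vI_n)$.

The coordinates of $G_0-G$ are independent Gaussians of variance at most $\beta^2v$. So $\|G_0-G\|\le2\beta\sqrt{nv}$ with high probability. Projecting onto a hyperplane orthogonal to $y_0$ shows that $\|y_0+G\|\ge\frac12\sqrt{nv}$ with high probability. When both bounds hold,
$$\angle(y_0+G,\ y_0+G_0)\le\arcsin(4\beta)=\theta-\theta'.$$

On the event in the lemma, let $u_*$ be the first member of $\mathcal U$ that witnesses it. Since $u_*$ is a function of $G$, the conditional law of $\langle u_*,G'\rangle$ is $\mathcal N(0,v)$. Thus $|\langle u_*,G'\rangle|\le n^{1/4}$ with high probability.

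Apart from an event of probability $o(1)$, the event in the lemma therefore implies that some $u\in\mathcal U$ satisfies
$$\angle(u,y_0+G_0)\le\theta,\qquad|\langle u,G_1\rangle|\ge\eta\sqrt n\sin\beta-n^{1/4}.$$
Given $G_0$, at most $n^c$ vectors satisfy the first condition. Since $G_1$ is independent of $G_0$, each of them satisfies the second with probability $e^{-\Omega(n)}$. None of these estimates depends on $y_0$, or on $\mathcal U$ except through $c$. ∎

*Proof of (F1)–(F3).* Rescale so that the points lie in the unit ball and the packing radius is $\sqrt\delta$.

For (F1), lift $x$ to $(x,\sqrt{1-\|x\|^2})$ on the unit sphere of $\mathbb R^{n+1}$. Projection back to $\mathbb R^n$ does not increase distances, so the lifted points still form a packing.

In (F2), the first inequality is monotonicity. The second follows from Fact 2, because each covering ball holds at most $A_L(n,\delta/u)$ points.

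For (F3), let $\delta>L/(L+1)$, and choose $\eta>0$ with $L(1+3\eta)/(L+1)\le\delta$. By Ramsey's theorem, every sufficiently large family of unit vectors contains $k\ge\max\{L+1,1+1/\eta\}$ vectors whose pairwise inner products lie in one interval $[a,a+\eta]$. The required size does not depend on $n$.

The average of these inner products is at least $-1/(k-1)$, so $a\ge-2\eta$. Take any $L+1$ of the vectors. Each has squared distance at most $L(1-a+\eta)/(L+1)\le\delta$ from their centroid, so the family is not a packing.

Packings therefore have bounded size, and $f_L(\delta)=0$. Continuity covers $\delta=L/(L+1)$. The remaining bound is (F2) with $u=(L+1)\delta/L$. ∎
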